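# A Short Proof of the KL-Drop Theorem for Locally Private Boosted Sampling, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Husain, Balle, Cranko and Nock build a locally private sampler by boosting classifiers bounded by $\log 2$. Their main theorem bounds the decrease in KL divergence at each round under a weak learning assumption, in two separate regimes. This note derives both regimes from one convexity inequality and one second derivative, with no external lemma. The bound obtained is the best possible in terms of the step size, the classifier's sup norm and its two edges. It gives the stated high-regime constant when the sup norm is $\log 2$. In general the stated constants lack a normalization, and explicit examples show that a correction is necessary. The note also proves the privacy theorem, a corrected cumulative bound, and the high-regime mode capture theorem under a weaker mass condition.

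## I. INTRODUCTION

A locally private sampler releases one point that resembles a user's data distribution $P$ while revealing little about $P$. The MBDE algorithm of Husain, Balle, Cranko and Nock [1] does this by repeatedly tilting a public density with weak classifiers. Its main guarantee, [1, Theorem 5], bounds the progress in KL divergence made by each tilt.

The main contribution here is a short proof of that guarantee in its optimal form (Theorem B). The log-normalizer of a round is bounded once, by

$$g(s)=\log(\cosh s-\gamma_Q\sinh s).$$

This function satisfies $0\le g''\le 1$. The left inequality gives the high boosting regime, and the right one gives the low boosting regime.

One qualification is needed. With the constants given in the preprint version [2], the theorem is false for some parameters, so I cannot prove it verbatim. Theorem B instead gives the exact worst case, and therefore implies the stated bound for all parameters at which that bound is valid. The lower bound in [1, Theorem 6] also needs a correction when each classifier is trained against the preceding density. The privacy and mode capture theorems [1, Theorems 4 and 7] are proved in full.

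Section II gives the setting and the statements. Section III reviews related work, Section IV shows optimality and gives the counterexamples, and Section V concludes. The theorems are proved in the Appendix.

## II. METHOD

All distributions are densities with respect to one base measure on $\mathcal X$, and all sets and functions are measurable. Fix $\varepsilon>0$ and a public density $Q_0>0$, and write $L=\log 2$. The mollifier relative to $Q_0$ is

$$\mathcal M_\varepsilon=\{Q:\ |\log (Q/Q_0)|\le \varepsilon/2\}.$$

As in [2], a classifier is a function $c:\mathcal X\to[-L,L]$. Write $c^*=\sup|c|$.

**The algorithm.** For $t=1,\dots,T$, MBDE obtains a classifier $c_t=\mathrm{WL}(P,Q_{t-1})$ from a weak learner and sets

$$Q_t=\frac{e^{\theta_tc_t}\,Q_{t-1}}{Z_t},\qquad Z_t=\mathbb E_{Q_{t-1}}\big[e^{\theta_tc_t}\big],\qquad \theta_t=\Big(\frac{\varepsilon}{\varepsilon+4L}\Big)^t. \tag{1}$$

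The pseudocode in [1] calls $\mathrm{WL}(P,Q_t)$ before $Q_t$ is defined. I read this as $Q_{t-1}$, as in [3]. Section IV also treats the literal reading.

Summing the geometric series gives

$$L\sum_{t=1}^T\theta_t=\frac\varepsilon4\,(1-\theta_T)<\frac\varepsilon4. \tag{2}$$

**Definition (WLA).** Round $t$ satisfies the weak learning assumption with edges $\gamma_P,\gamma_Q\in(0,1]$ if $c_t^*>0$ and

$$\mathbb E_P[c_t]\ge c_t^*\gamma_P,\qquad \mathbb E_{Q_{t-1}}[-c_t]\ge c_t^*\gamma_Q .$$

The round is in the *high regime* if $\gamma_Q\ge1/3$, and in the *low regime* otherwise.

The strict inequalities of [1] imply these. The assumption is imposed only on the pairs that the algorithm meets, since no classifier satisfies it for a pair $(P,P)$.

**Privacy.** The first result needs no weak learning assumption.

**Theorem A** ([1, Theorem 4]). *We have $Q_T\in\mathcal M_\varepsilon$. Hence one draw from $Q_T$ is $\varepsilon$-private: changing $P$ changes the probability of any event by a factor of at most $e^\varepsilon$.*

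**Progress in one round.** Let $D_t=\mathbb E_P[\log(Q_t/Q_{t-1})]$. The integrand is bounded, so

$$\mathrm{KL}(P,Q_t)=\mathrm{KL}(P,Q_{t-1})-D_t .$$

Put $\Gamma(z)=\log\big(4/(5-3z)\big)$.

**Theorem B** (main theorem). *Suppose round $t$ satisfies the WLA with edges $\gamma_P,\gamma_Q$, which may depend on $t$. Let $s=\theta_tc_t^*$. Then*

$$D_t\ \ge\ s\gamma_P-\log(\cosh s-\gamma_Q\sinh s). \tag{3}$$

*Consequently $\mathrm{KL}(P,Q_t)\le \mathrm{KL}(P,Q_{t-1})-\theta_t\Lambda_t$, where*

$$\Lambda_t=c_t^*\left(\gamma_P+\max\left\{\frac{\Gamma(\gamma_Q)}{L},\ \gamma_Q-\frac{c_t^*\theta_t}{2}\right\}\right). \tag{4}$$

For comparison, the constant in [1, Theorem 5], as written out in [2], is

$$\Lambda_t^{\rm old}=\begin{cases}c_t^*\gamma_P+\Gamma(\gamma_Q)&\text{in the high regime,}\\[2pt] \gamma_P+\gamma_Q-c_t^*\theta_t/2&\text{in the low regime.}\end{cases} \tag{5}$$

The first branch of (4) equals the high-regime constant when $c_t^*=L$. The second is the low-regime constant multiplied by $c_t^*$. Both branches of (4) hold for every $\gamma_Q\in(0,1]$. Section IV shows that (3) is attained, and that each line of (5) can fail.

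**Progress over all rounds.** For $Q\in\mathcal M_\varepsilon$, let $\Delta(Q)=\mathbb E_P[\log(Q/Q_0)]$. This equals $\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q)$ whenever the divergences are finite.

**Theorem C** (corrected form of [1, Theorem 6]). *Every $Q\in\mathcal M_\varepsilon$ has $\Delta(Q)\le\varepsilon/2$. If every round has $c_t^*=L$ and satisfies the WLA with edges $\gamma_P,\gamma_Q$, then*

$$\Delta(Q_T)\ \ge\ \frac\varepsilon2\cdot\frac{\gamma_P+\tilde\gamma_Q}{2}\,(1-\theta_T),\qquad \tilde\gamma_Q=\max\Big\{\frac{\Gamma(\gamma_Q)}L,\ \gamma_Q-\frac\varepsilon8\Big\}. \tag{6}$$

The statement in [1] has $\gamma_Q$ in place of $\tilde\gamma_Q$. Its qualitative conclusion survives: since $\Gamma(1)=L$, the bound (6) tends to the limit $\varepsilon/2$ as $\gamma_P,\gamma_Q\to1$ and $T\to\infty$.

**Mode capture.** For $B\subseteq\mathcal X$, write $\mathrm M_B(Q)=\int_B dQ$ and $\mathrm{KL}_B(P,Q)=\int_B\log(P/Q)\,dP$.

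**Theorem D** (strengthens [1, Theorem 7]). *Suppose every round satisfies the WLA with edges $\gamma_P$ and $\gamma_Q\ge1/3$. If $\alpha\in[0,1]$ and*

$$\mathrm M_B(P)\ \ge\ \frac{\varepsilon\,(1-\gamma_P)}{\varepsilon+4\alpha}, \tag{7}$$

*then $\mathrm M_B(Q_T)\ge(1-\alpha)\,\mathrm M_B(P)-\mathrm{KL}_B(P,Q_0)$.*

The hypothesis in [1] is

$$\mathrm M_B(P)\ge\varepsilon\,\frac{h((2-\gamma_P-\gamma_Q)T)}{h(\alpha)\,h(T)},\qquad h(x)=\varepsilon+2x.$$

It implies (7), because $h((2-\gamma_P-\gamma_Q)T)\ge(1-\gamma_P)h(T)$ and $h(\alpha)\le\varepsilon+4\alpha$.

## III. RELATED WORK

Multiplicative boosting of densities, and the expression for the KL drop used below, appear in Grover and Ermon [4] and Cranko and Nock [5]. Bounding an exponential by its chord goes back at least to Hoeffding [6], and Schapire and Singer [7] use it for the normalizer of AdaBoost. The estimate $g''\le1$ is the calculation inside Hoeffding's lemma. The proof of Theorem A is the usual one for the exponential mechanism [8]. None of these ingredients is new.

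The closest argument is the original one [1, 2]. As I recall it, it applies Hoeffding's lemma in the low regime. In the high regime it starts again, with a separate chord bound on $\mathbb E[e^{c_t}]$ and Jensen's inequality to insert the step size. The simplification here is to keep the function $g$ that Hoeffding's lemma discards. The high regime then follows by evaluating $g$ at $\log 2$, so the second argument and the case split disappear. The complete proof is about as long as a proof of Hoeffding's lemma alone.

Soen, Husain and Nock [3] also remove the two regimes, by introducing the variance of the classifier as a further parameter. Their cumulative bound has the same shape as (6), with a $\Gamma$-type term in place of $\gamma_Q$. Theorem B needs no variance information, and I do not claim that it contains their refinement. This comparison rests on their statements, not on a line-by-line comparison with their appendix.

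Later work [9, 10] finds minimax-optimal private samplers. It concerns different mechanisms and does not analyze the rounds of MBDE.

## IV. EXAMPLES AND RESULTS

One family of examples settles both optimality and the status of the earlier constants. Fix $\varepsilon$, $T$, edges $\gamma_P,\gamma_Q\in(0,1)$ and $a\in(0,L]$. Take $\mathcal X=\{-1,1\}^T$. Let the coordinates be independent with mean $\gamma_P$ under $P$, and independent with mean $-\gamma_Q$ under $Q_0$. Let the weak learner return $c_t(x)=a x_t$.

**The bound (3) is attained at every round.** Each update preserves independence and changes only its own coordinate. So $x_t$ still has mean $-\gamma_Q$ under $Q_{t-1}$, and the WLA holds with $c_t^*=a$. With $s=a\theta_t$, we have $e^{sx_t}=\cosh s+x_t\sinh s$. Hence $Z_t=\cosh s-\gamma_Q\sinh s$, and (3) is an equality. By continuity, (3) is also the best bound under the strict form of the WLA.

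Since $x_t$ is not constant, Jensen's inequality gives $\log Z_t>-s\gamma_Q$. Therefore

$$D_t/\theta_t<a\,(\gamma_P+\gamma_Q). \tag{8}$$

**The corrections are necessary.**

1. *High regime.* Take $a=1/4$ and $\gamma_Q=1/2$. Then $a\gamma_Q=1/8<\log(8/7)=\Gamma(\gamma_Q)$, so (8) gives $D_t<\theta_t\Lambda_t^{\rm old}$.

2. *Low regime.* Take $a=L$, $\gamma_P=\gamma_Q=1/4$ and $\varepsilon\le1$. By (2), $L\theta_t<1/4$, so $\Lambda_t^{\rm old}>3/8$. But (8) gives $D_t/\theta_t<L/2<0.35$.

3. *Cumulative bound.* Take $a=L$ and $\gamma_Q\in[1/3,1)$. By (8) and (2),
$$\Delta(Q_T)=\sum_t D_t<\frac\varepsilon2\cdot\frac{\gamma_P+\gamma_Q}2\,(1-\theta_T)$$
for every $\varepsilon$ and $T$. This contradicts the lower bound of [1, Theorem 6].

All three violations are strict. They persist if the coordinate biases are slightly increased so that the WLA holds strictly.

**The literal reading of the pseudocode.** Suppose instead that the second edge is measured against the updated density, so that $\mathbb E_{Q_t}[-c_t]\ge c_t^*\gamma_Q$. Jensen's inequality gives

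$$Z_t^{-1}=\mathbb E_{Q_t}\big[e^{-\theta_tc_t}\big]\ge e^{\theta_tc_t^*\gamma_Q},\qquad\text{so}\qquad D_t\ge\theta_tc_t^*(\gamma_P+\gamma_Q).$$

If $c_t^*=L$ at every round, summing with (2) proves the lower bound of [1, Theorem 6] with its original constant.

This reading does not rescue (5). In examples 1 and 2, let $\varepsilon\to0$. The edge against $Q_1$ tends to $\gamma_Q$, while the gap $\Lambda_1^{\rm old}-D_1/\theta_1$ stays bounded away from zero.

## V. DISCUSSION AND CONCLUSION

Given the step size, the sup norm and the two edges, the worst case for a round of MBDE is a two-valued classifier. The function $g$ is its log-normalizer. The two boosting regimes are a chord bound and a Taylor bound on this one function, and the threshold $1/3$ is the edge at which $g(\log 2)=0$. Mode capture needs only that the normalizers are at most $1$. This is why condition (7) involves neither $T$ nor the value of $\gamma_Q$ within the high regime.

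## APPENDIX: PROOFS

### Proof of Theorem A

Let $F=\sum_t\theta_tc_t$. By (2), $|F|\le\varepsilon/4$, and hence $|\log\mathbb E_{Q_0}[e^F]|\le\varepsilon/4$. By (1),

$$\log(Q_T/Q_0)=F-\log\mathbb E_{Q_0}[e^F]\in[-\varepsilon/2,\varepsilon/2].$$

So for every input $P$, the probability of any event is within a factor $e^{\varepsilon/2}$ of its probability under $Q_0$. Comparing two inputs gives the factor $e^\varepsilon$. ∎

### Proof of Theorem B

Let $u=c_t/c_t^*\in[-1,1]$, and let $g(r)=\log(\cosh r-\gamma_Q\sinh r)$ for $r\ge0$. Convexity of the exponential gives

$$e^{su}\le\tfrac{1+u}2e^s+\tfrac{1-u}2e^{-s}=\cosh s+u\sinh s .$$

Since $\mathbb E_{Q_{t-1}}[u]\le-\gamma_Q$, taking expectations yields $\log Z_t\le g(s)$. By (1),

$$D_t=s\,\mathbb E_P[u]-\log Z_t\ \ge\ s\gamma_P-g(s),$$

which is (3).

Next, $g(0)=0$, $g'(0)=-\gamma_Q$, $g(L)=\log\frac{5-3\gamma_Q}4=-\Gamma(\gamma_Q)$, and

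$$g''=1-(g')^2=(1-\gamma_Q^2)\,e^{-2g}\in[0,1].$$

As $0\le s\le L$, convexity and Taylor's theorem give, respectively,

$$g(s)\le\frac sL\,g(L)=-\frac sL\,\Gamma(\gamma_Q),\qquad g(s)\le-s\gamma_Q+\frac{s^2}2 . \tag{9}$$

Substituting these into (3) gives (4). ∎

### Proof of Theorem C

The upper bound follows by integrating $\log(Q/Q_0)\le\varepsilon/2$ against $P$.

For the lower bound, (2) gives $L\theta_t/2\le\varepsilon/8$, so (4) gives $D_t\ge L\theta_t(\gamma_P+\tilde\gamma_Q)$. Now use $\Delta(Q_T)=\sum_tD_t$ and (2). ∎

### Proof of Theorem D

Since $\gamma_Q\ge1/3$, we have $\Gamma(\gamma_Q)\ge0$. The bound $\log Z_t\le g(s)$ and (9) then give $Z_t\le1$ at every round. Thus $\log(Q_T/Q_0)\ge\sum_t\theta_tc_t$.

Put $m=\mathrm M_B(P)$. By the WLA and then (7),

$$\int_Bc_t\,dP=\mathbb E_P[c_t]-\int_{\mathcal X\setminus B}c_t\,dP\ \ge\ c_t^*(\gamma_P-1+m)\ \ge\ -c_t^*\,\frac{4\alpha m}{\varepsilon}.$$

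By (2), $\sum_t\theta_tc_t^*\le\varepsilon/4$, so $\int_B\log(Q_T/Q_0)\,dP\ge-\alpha m$. Finally, $y\ge1+\log y$ gives

$$\mathrm M_B(Q_T)\ \ge\ \int_B\frac{Q_T}{P}\,dP\ \ge\ m+\int_B\log\frac{Q_T}{Q_0}\,dP-\mathrm{KL}_B(P,Q_0)\ \ge\ (1-\alpha)m-\mathrm{KL}_B(P,Q_0).\qquad∎$$
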